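# THE WORST-CASE RANK OF RANDOM SUBDICTIONARIES AT CONSTANT COHERENCE AND HIGH REDUNDANCY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The standard conditioning theorems for random subdictionaries need the coherence to decay as the dictionary grows. This paper determines the worst-case rank when the coherence is only bounded by a constant $\mu\in(0,1)$. We construct unit-norm tight frames for $\mathbb C^d$, with dimension and redundancy tending to infinity, in which $td$ random columns have rank $(t-\nu_\mu(t)+o(1))d$ for an explicit function $\nu_\mu$. We then prove that no such sequence of frames has asymptotically smaller rank. This bound extends to all dictionaries whose spectral norm and stable rank tend to infinity, and it requires no sparsity or symmetry.

In this regime, the results give the exact threshold for a random subdictionary to have bounded condition number after an arbitrarily small fraction of its columns is deleted. The threshold is $\sqrt{\mu(1-\mu)}$ for $\mu\ge1/2$. For $\mu=1/s$, it is the satisfiability threshold of random $s$-XORSAT.

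## 1. INTRODUCTION

A *dictionary* is a $d\times N$ complex matrix $\Phi$ with unit-norm columns $\varphi_1,\dots,\varphi_N$. Its *coherence* is $\max_{x\ne y}|\langle\varphi_x,\varphi_y\rangle|$. Choose $m$ distinct columns uniformly at random, call the resulting matrix $X$, and combine these columns with generic coefficients. Can the signal be written with fewer terms?

The shortest representation has exactly $\operatorname{rank}X$ terms, so the question concerns linear dependence. Tropp [Tro08a] showed that the coherence and the spectral norm suffice to exclude dependence far beyond the range of deterministic arguments. His theorem was refined in [Tro08b, CD12] to the following form.

**Proposition 1** (Tropp; Chrétien–Darses). *There is an absolute constant $c_0>0$ with this property. If the coherence is at most $c_0/\log N$ and $m\le c_0N/(\|\Phi\|^2\log N)$, then $\|X^*X-I\|\le1/2$ except with probability $216/N$.*

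How far can a theory based on these two parameters be pushed? Consider the unit vectors $(e_i-e_j)/\sqrt2$ for $1\le i<j\le d+1$. They form a tight frame of coherence $1/2$ for a $d$-dimensional space. A random subdictionary is a random graph, and a dependence is a cycle. By the Erdős–Rényi phase transition, $td$ random columns have nullity $o(d)$ when $t\le1/2$, and nullity proportional to $d$ when $t>1/2$.

This calculation depends entirely on the graph. A general dictionary of coherence $1/2$ need not be sparse in any basis, and one might expect some dictionaries to fail much sooner. We will see that, at high redundancy, none does.

**1.1. Contributions.** For each $\mu\in(0,1)$, we construct tight frames of coherence at most $\mu$ and compute the asymptotic rank of their random subdictionaries. Our main theorem shows that these examples are extremal, at every fixed sampling ratio, among dictionaries whose spectral norm and stable rank tend to infinity. The new ingredient is a decomposition theorem. It splits a typical column of any such dictionary into pieces of squared norm at most $\mu+o(1)$, which respond independently to the sample, and a remainder whose response is almost deterministic.

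**1.2. Outline.** Section 2 states the results, and Section 3 places them in the literature. Section 4 presents two technical theorems. Section 5 constructs the examples, Section 6 proves that they are extremal, and Section 7 gives applications. The technical theorems are proved in Sections 8 and 9.

## 2. BACKGROUND AND MAJOR RESULTS

**2.1. Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms. The letter $\mathrm C$ denotes an absolute constant that may vary, and logarithms are natural. Put
$$R=\|\Phi\|^2,\qquad D=N/R.$$
The number $D\ge1$ is the *stable rank*. For a unit-norm tight frame, $D=d$ and $R$ is the redundancy $N/d$.

**2.2. The rank function.** Fix $\mu\in(0,1)$, let $s=\lceil1/\mu\rceil$, and set
$$w_1=\dots=w_{s-1}=\mu,\qquad w_s=1-(s-1)\mu .$$
For $q\in[0,1]$, define
$$h(q)=q+(1-q)\log(1-q)=\sum_{k\ge2}\frac{q^k}{k(k-1)}.$$
For $t>0$ and $\mathbf q\in[0,1]^s$, let
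$$F(\mathbf q)=t\prod_{i=1}^sq_i-\sum_{i=1}^sw_ih(q_i),\qquad \nu_\mu(t)=\max_{\mathbf q}F(\mathbf q).$$
The function $\nu_\mu$ is nonnegative. It vanishes precisely when $t\le\tau(\mu)$, where
$$\tau(\mu)=\inf_{\mathbf q\in(0,1]^s}\frac{\sum_iw_ih(q_i)}{\prod_iq_i}.$$

**2.3. The examples and their extremality.** The first result limits every theorem that uses only the coherence and the norm.

**Theorem A.** *Fix $\mu\in(0,1)$. There is an explicit sequence of unit-norm tight frames with coherence at most $\mu$, with $d\to\infty$, and with $N/d\to\infty$, that has the following property. For each fixed $t>0$, a random subdictionary $X$ with $\lceil td\rceil$ columns satisfies*
$$d^{-1}\operatorname{rank}X\longrightarrow t-\nu_\mu(t)\quad\text{in probability.}$$

The second result shows that this limit can be reached.

**Theorem B.** *Fix $\mu\in(0,1)$ and $t,\delta>0$. There are positive numbers $c$ and $n_0$, depending only on $\mu,t,\delta$, for which the following holds. Let $\Phi$ be any dictionary with coherence at most $\mu$ and $\min\{R,D\}\ge n_0$. Let $X$ be a random subdictionary with $\lceil tD\rceil$ columns. With probability at least $1-\delta$, at least*
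$$(t-\nu_\mu(t)-\delta)\,D$$
*singular values of $X$ are greater than or equal to $c$.*

Together, the theorems locate a threshold for conditioning.

**Theorem C.** *Fix $\mu\in(0,1)$ and $t>0$, and let $X$ be a random subdictionary with $m=\lceil tD\rceil$ columns.*

1. *Suppose that $t\le\tau(\mu)$ and $\delta\in(0,1)$. Let $\Phi$ have coherence at most $\mu$, with $\min\{R,D\}$ sufficiently large in terms of $\mu,t,\delta$. With probability at least $1-\delta$, one can delete at most $\delta m$ columns of $X$ so that the rest are linearly independent, with condition number bounded in terms of $\mu,t,\delta$.*
2. *Suppose that $t>\tau(\mu)$, so that $\nu_\mu(t)>0$. For the frames of Theorem A, with probability tending to one, linear independence requires deleting $(\nu_\mu(t)-o(1))d$ columns.*

For $\mu\ge1/2$, the bound $h(q)\ge q^2/2$, which is asymptotically exact at zero, gives $\tau(\mu)=\sqrt{\mu(1-\mu)}$. For $\mu=1/s$, the convexity of $y\mapsto h(e^y)$ gives $\tau(1/s)=\inf_qh(q)/q^s$. To three decimal places:

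| $\mu$ | $0.9$ | $1/2$ | $1/3$ | $1/4$ | $1/5$ |
|---|---|---|---|---|---|
| $\tau(\mu)$ | $0.300$ | $0.500$ | $0.918$ | $0.977$ | $0.992$ |

Thus coherence $1/5$ already forces $0.99d$ random columns of a large, highly redundant tight frame to have almost full rank.

**2.4. The hypotheses.** The requirement that $R$ be large cannot be dropped. An orthogonal sum of regular simplices with $s+1$ vertices is a tight frame of coherence $1/s\le\mu$. For any fixed $t\in(0,1)$, the sample contains a positive proportion of the simplices in their entirety, so its nullity is proportional to $d$.

The deletion in Theorem C is also necessary. Fix $t$, and replace each frame of Theorem A by an orthogonal sum of sufficiently many copies. The coherence and $R$ are unchanged, but with high probability the sample contains a whole copy.

The constants in Theorem B come from a compactness argument, and we do not estimate them.

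## 3. RELATED WORK

**3.1. Results for general dictionaries.** Conditioning bounds for random submatrices appear in [BT91, Tro08a, Tro08b, CD12, BMW15]. They give stronger conclusions than ours, but they need the coherence to tend to zero. Kunisky [Kun23] finds the limiting spectrum of random subsets of tight frames with bounded redundancy and coherence $N^{-1/2+o(1)}$. In the negative direction, Huang, Rudelson, and Tikhomirov [HRT26] show that well-invertible column subsets are rare in a class of sparse matrices.

Without any coherence assumption, every $k$ columns have rank at least $k/R$. The Poisson rounding argument of [CCPV07] then gives expected rank at least $(1-e^{-t}-o(1))D$. This bound loses a fixed fraction of the columns for every $t>0$. We know of no earlier result that gives rank $(1-o(1))m$ for general dictionaries with $\mu$ and $t$ fixed.

**3.2. Results for sparse models.** For $s\ge3$, the number $\tau(1/s)$ is the threshold for random $s$-XORSAT and for cuckoo hashing [DM02, DGM+10, PS16]. Variational formulas for the rank of sparse random matrices appear in [BLS11, CEG+23].

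The closest precedent is the work of Linial and Peled [LP16] on the homology of random complexes. In our terms, they study one dictionary: the normalized boundary matrix of the complete $(s-1)$-dimensional complex, which has coherence $1/s$. Their critical constant $c^*_{s-1}$ equals $s\tau(1/s)$. Theorem B recovers their upper bound on the normalized top Betti number, although they prove more below the threshold.

These papers use the locally tree-like pattern of the nonzero entries. No such pattern is available in Theorem B.

## 4. THE TOOLBOX

**4.1. The Poisson model.** Take column $x$ with multiplicity $n_x$, where the $n_x$ are independent Poisson variables of mean $t/R$. Put $S=\sum_xn_x\varphi_x\varphi_x^*$. If $\Delta_yf$ denotes the change in $f$ when $n_y$ increases by one, the Poincaré inequality [LaP17, Ch. 18] states that
$$\operatorname{Var}f\le\frac tR\sum_y\mathbb E(\Delta_yf)^2.\tag{4.1}$$

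Suppose that $R,D\to\infty$. The sample size has mean and variance $tD$, and the expected number of repetitions is at most $N(t/R)^2=o(D)$. The set of distinct columns is uniform given its size. We may therefore couple the sample with $X$ so that they differ by $o(D)$ columns on average.

Let $Z_c$ be the number of eigenvalues of $S$ that are at least $c^2$. Adding a column changes $Z_c$ and the rank by at most one, so both have variance at most $tD$. To prove Theorems A and B, it thus suffices to estimate expectations in the Poisson model.

**4.2. Key technical results.** Fix an integer $\ell\ge3$, and define
$$\beta=e^\ell,\qquad A=(I+\beta S)^{-1},\qquad L=\mathbb E\log\det(I+\beta S).$$
For a vector $v$ and $1\le k\le\ell$, let
$$Y_k(v)=\exp(-e^k\,v^*Av),\qquad q_k(v)=\mathbb E\,Y_k(v).$$
One may regard $q_k(v)$ as a smoothed probability that $v$ lies in the span of the sample. The first tool converts these probabilities into a bound on $L$.

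**Theorem 2** (Comparison). *Let $(v_a)$ be a finite family of vectors with $\|v_a\|\le2$ and $\sum_av_av_a^*\preceq RI$. With the convention $0\log0=0$,*
$$L\ge\frac tR\sum_x\Big[\sum_{k=1}^\ell\big(1-q_k(\varphi_x)\big)-\mathrm C\Big]+\frac1R\sum_a\|v_a\|^2\Big[\sum_{k=1}^\ell h\big(q_k(v_a)\big)+\log\|v_a\|^2-\mathrm C\log\ell\Big].$$

The second tool supplies the vectors $v_a$. It concerns a sequence of dictionaries, whose index we suppress. A *field* assigns a deterministic vector to each column index $x$, with norms bounded uniformly along the sequence. We write $\operatorname{Av}$ for the average over $x$, and $f\approx g$ when $\operatorname{Av}|f-g|\to0$.

**Theorem 3** (Decomposition). *Consider a sequence of dictionaries with coherence at most $\mu$ and $R\to\infty$. Along a subsequence, there are fields $u_j,r_j$ with*
$$r_0(x)=\varphi_x,\qquad r_{j-1}=u_j+r_j\quad(j\ge1),$$
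*such that the limits $a_j=\lim\operatorname{Av}\|u_j\|^2$ exist. For all fixed $J$, $\ell$, and $k\le\ell$:*

*(i) $\sum_x\big(r_Jr_J^*+\sum_{j\le J}u_ju_j^*\big)(x)=\Phi\Phi^*$. In particular, $\sum_ja_j\le1$.*

*(ii) $\|r_J\|^2+\sum_{j\le J}\|u_j\|^2\approx1$, and $(\|u_j\|^2-\mu)_+\approx0$ for each $j$.*

*(iii) $q_k(r_0)\approx q_k(r_J)\prod_{j\le J}q_k(u_j)$.*

*(iv) $\limsup\operatorname{Av}\operatorname{Var}Y_k(r_J)\le(t\beta^4+4)\sqrt{a_{J+1}}$.*

## 5. THE EXTREMAL DICTIONARIES

**5.1. Construction.** We start from lines over a finite field, as in [DeV07], and add weights and phases.

Choose positive integers $b_1=\dots=b_{s-1}\ge b_s$ with sum $b$, so that $b_1/b\le\mu$ and $b_i/b\to w_i$ along the sequence. They can be held fixed when $\mu$ is rational. Let $M$ be a multiple of $b_1b_s$ with $M/b\to\infty$, and let $p>\max\{M,s\}$ be prime.

Form an $s$-partite hypergraph whose $i$th vertex class is a copy of $\mathbb Z_p\times\mathbb Z_{b_i}$. Its edges are indexed by $(y,z)\in\mathbb Z_p\times\{0,\dots,M-1\}$, and the $i$th vertex of an edge is
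$$v_i(y,z)=(y+iz\bmod p,\ z\bmod b_i).$$
There are $d=pb$ vertices, and those in class $i$ have degree $M/b_i$. Distinct edges share at most one vertex, because two points determine a line.

Index the standard basis of $\mathbb C^d$ by the vertices, and let $\zeta$ be a primitive $s$th root of unity. Each edge contributes the $s$ unit vectors
$$\varphi_{y,z,k}=\sum_{i=1}^s\sqrt{b_i/b}\;\zeta^{ik}\,e_{v_i(y,z)},\qquad0\le k<s.$$
Inner products between columns from different edges have modulus at most $b_1/b$. Within an edge, the modulus is $(b_1-b_s)/b$. Hence the coherence is at most $\mu$.

Summing the outer products over $k$ cancels the off-diagonal entries, so $\Phi\Phi^*=(sM/b)I$. The frame is tight, with redundancy $R=sM/b\to\infty$.

**5.2. Counting dependences.** We use leaf removal, as in [AL15]. Regard each column of the Poisson sample as a copy of its edge. In each round, delete all edges that contain a vertex of degree one. After any number of rounds,
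$$\text{nullity of the sample}\ \ge\ \#\{\text{surviving edges}\}-\#\{\text{vertices they cover}\}.\tag{5.1}$$

A vertex of class $i$ has Poisson degree with mean tending to $t/w_i$. When we explore a neighborhood of bounded size, only boundedly many edges at the current vertex meet another discovered vertex, and each is sampled with probability $o(1)$. A repeated edge at that vertex also has probability $o(1)$. Thus neighborhoods of fixed radius converge in law to those of the hypertree in which each class $i$ vertex has an independent Poisson$(t/w_i)$ number of child edges.

Call an edge *$1$-live* at each of its vertices. For $k\ge2$, call it *$k$-live at $v$* if each of its other vertices has another edge that is $(k-1)$-live there. On the tree, the number of $k$-live child edges at a class $i$ vertex is Poisson with mean $\xi_i^{(k)}$, where
$$q_i^{(0)}=1,\qquad \xi_i^{(k)}=\frac t{w_i}\prod_{j\ne i}q_j^{(k-1)},\qquad q_i^{(k)}=1-e^{-\xi_i^{(k)}}.\tag{5.2}$$

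By induction, an edge survives $k$ rounds exactly when each of its vertices has another $k$-live edge. This event has probability $\prod_iq_i^{(k)}$. A vertex covered after $k$ rounds has at least two $k$-live edges, which in class $i$ has probability $h(q_i^{(k)})$. By (5.1), the expected nullity is at least $(F(\mathbf q^{(k)})-o(1))d$.

The iteration (5.2) is monotone, so $\mathbf q^{(k)}$ decreases to its largest fixed point $\mathbf q^\star$.

**Lemma 4.** *If $\nu_\mu(t)>0$, then $F(\mathbf q^\star)=\nu_\mu(t)$.*

*Proof.* A maximizer has no zero coordinate because its value is positive. It has no coordinate equal to one because $h'(q)=-\log(1-q)$ diverges there. It is therefore a critical point of $F$, which means that it is a positive fixed point of (5.2).

For $z>0$, define $\xi_i(z)$ by $w_i\xi_i(1-e^{-\xi_i})=z$. Put $q_i(z)=1-e^{-\xi_i(z)}$ and $T(z)=z/\prod_iq_i(z)$. Each $q_i(z)$ increases from zero, and the positive fixed points are the vectors $\mathbf q(z)$ with $T(z)=t$. The derivative
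$$\frac{d\log T}{d\log z}=1-\sum_i\frac{\xi_i}{\xi_i+e^{\xi_i}-1}$$
is strictly increasing. Hence, if $z_0$ solves $T(z)=t$ but is not the largest solution, then $T>t$ on $(0,z_0)$. On this interval,
$$\partial_iF(\mathbf q(z))=(t-T(z))\prod_{j\ne i}q_j(z)<0,$$
so $F(\mathbf q(z_0))<F(\mathbf 0)=0$. The maximizer must be the largest fixed point. $\square$

It follows that the expected rank is at most $(t-\nu_\mu(t)+o(1))d$. (This is trivial when $\nu_\mu(t)=0$.) Section 4.1 now gives the upper bound in Theorem A. The lower bound is a case of Theorem B.

## 6. GENERAL DICTIONARIES

**6.1. A scalar inequality.** The next lemma explains why the weights $w_i$ are the worst ones.

**Lemma 5.** *Let $\omega_0,\dots,\omega_K\ge0$ and $q_0,\dots,q_K\in[0,1]$. Set $\gamma=\big(1-\omega_0-\sum_{j\ge1}\min\{\omega_j,\mu\}\big)_+$. Then*
$$t\prod_{j=0}^Kq_j-\sum_{j=0}^K\omega_jh(q_j)\le\nu_\mu(t)+\gamma+\sqrt{q_0(1-q_0)}.$$

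*Proof.* First consider any finite list of weights in $[0,\mu]$ that sum to one. The sum $\sum\omega_jh(q_j)$ is smallest when the weights $w_1,\dots,w_s$ are placed, in order, on the $s$ smallest $q_j$. Omitting the other $q_j$ can only increase the product. For such a list, therefore, $t\prod q_j-\sum\omega_jh(q_j)\le\nu_\mu(t)$.

In the general case, decreasing weights can only increase the left-hand side. We may thus assume that $\omega_j\le\mu$ for $j\ge1$ and that $\gamma+\sum_{j\ge0}\omega_j=1$. Write $\Pi=\prod_{j\ge1}q_j$ and $H=\sum_{j\ge1}\omega_jh(q_j)$. Split $\omega_0+\gamma$ into weights of size at most $\mu$, each carrying $q=1$. The first paragraph gives $t\Pi-H-\omega_0\le\nu_\mu(t)+\gamma$. Consequently,
$$tq_0\Pi-H-\omega_0h(q_0)\le q_0(t\Pi-H-\omega_0)+\omega_0\big(q_0-h(q_0)\big)\le\nu_\mu(t)+\gamma+q_0-h(q_0).$$
Finally, the bound $\log(1/y)\le(1-y)/\sqrt y$ on $(0,1]$ shows that $q_0-h(q_0)\le\sqrt{q_0(1-q_0)}$. $\square$

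**6.2. Proof of Theorem B.** Suppose that the theorem fails for some $\mu,t,\delta$. For each large $n$, choose a counterexample with $n_0=n$ and $c=1/n$. Apply Theorem 3 to this sequence.

Put $\varepsilon=\delta/4$, and choose $K$ with $\sum_{j>K}a_j\le\varepsilon$. Next, fix $\ell\ge3$. Finally, choose $J\ge K$ so that $\ell(t\beta^4+4)\sqrt{a_{J+1}}\le1$. Abbreviate $u_0=r_J$.

Apply Theorem 2 to the vectors $u_j(x)$, for $0\le j\le K$ and all $x$, omitting those of norm greater than two. Property (i) verifies the hypothesis. By (ii), only $o(N)$ vectors are omitted. Using (iii) and the bound $y\log y\ge-1$, we obtain
$$\frac LD\ge\sum_{k=1}^\ell\operatorname{Av}\Big[t-t\prod_{j=0}^Kq_k(u_j)+\sum_{j=0}^K\|u_j\|^2h\big(q_k(u_j)\big)\Big]-\mathrm C(t+K+\log\ell)-o(1).$$

Apply Lemma 5 at each $x$ and $k$, with $\omega_j=\|u_j(x)\|^2$. Property (ii) gives $\limsup\operatorname{Av}\gamma\le\varepsilon$. For the remaining error term, note that
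$$q_k(1-q_k)=\mathbb E[Y_k(1-Y_k)]+\operatorname{Var}Y_k .$$
For any vector $v$, writing $W=v^*Av$, we have
$$\sum_kY_k(1-Y_k)\le\sum_k\min\{e^kW,\exp(-e^kW)\}\le\mathrm C.$$
Property (iv), the choice of $J$, and the Cauchy–Schwarz inequality therefore yield
$$\limsup\sum_k\operatorname{Av}\sqrt{q_k(u_0)(1-q_k(u_0))}\le\mathrm C\sqrt\ell.$$
Altogether,
$$\liminf L/D\ge\ell\,(t-\nu_\mu(t)-\varepsilon)-\mathrm C(t+K+\sqrt\ell).\tag{6.1}$$

Set $c=\beta^{-1/2}$. An eigenvalue $\lambda$ of $S$ satisfies $\log(1+\beta\lambda)\le1$ if $\lambda<c^2$, and $\log(1+\beta\lambda)\le\ell+\lambda$ in any case. The rank and trace of $S$ are at most the sample size, so
$$L\le\ell\,\mathbb EZ_c+2tD.\tag{6.2}$$

Since $K$ does not depend on $\ell$, we can fix $\ell$ so large that (6.1) and (6.2) give $\liminf\mathbb EZ_c/D\ge t-\nu_\mu(t)-2\varepsilon$. By Section 4.1, the conclusion of Theorem B holds along the subsequence, for this fixed $c$, with probability tending to one. Eventually $1/n<c$, which is a contradiction. $\square$

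## 7. APPLICATIONS: CONDITIONING AND SPARSE REPRESENTATION

**7.1. Proof of Theorem C.** Part 2 follows from Theorem A. For part 1, let $\eta$ be a sufficiently small multiple of $\delta$. By Theorem B, except with probability $\eta$, we have $X^*X\succeq c^2Q$ for an orthogonal projector $Q$ of rank at least $(1-\eta)m$.

We use the following case of restricted invertibility [SS12, Thm. 2]. If $Q$ is an orthogonal projector of rank $\rho$ on $\mathbb R^n$, then there is a set of at least $\lfloor(1-\eta)^2\rho\rfloor$ coordinates such that $\|Qz\|^2\ge\eta^2(\rho/n)\|z\|^2$ for all $z$ supported there. Apply this fact on $\mathbb C^m=\mathbb R^{2m}$, and delete a column if either of its real coordinates is excluded. At most $6\eta m+1$ columns are lost, and the rest have least singular value at least $c\eta\sqrt{1-\eta}$.

For the largest singular value, we follow the factorization method of [BT87]. Symmetrization [Tro08a, Lem. 17] and the contraction principle [LT91, Thm. 4.12], applied to real and imaginary parts, give
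$$\mathbb E\|X\|_{\infty\to2}=\mathbb E\sup_{\|v\|=1}\|X^*v\|_1\le\mathrm C\Big(\sqrt m+\frac mN\sqrt{NR}\Big)\le\mathrm C\sqrt{(1+t)m}.$$
The little Grothendieck theorem [Pis12, Sec. 5] provides a probability vector $\pi$ with $\|Xz\|^2\le\mathrm C\|X\|_{\infty\to2}^2\sum_j\pi_j|z_j|^2$ for all $z$. Delete the at most $\eta m$ columns with $\pi_j>1/(\eta m)$. By Markov's inequality, the rest have squared spectral norm at most $\mathrm C(1+t)\eta^{-3}$, except with probability $\eta$. Making both deletions completes the proof. $\square$

**7.2. Generic signals.** Suppose that, given $X$, the vector $z$ has a density on $\mathbb C^m$. Any span of fewer than $\operatorname{rank}X$ columns of $\Phi$ meets the range of $X$ in a proper subspace. There are finitely many such spans, so the sparsest representation of $Xz$ almost surely has exactly $\operatorname{rank}X$ terms.

Suppose now that the coherence is at most $\mu$, that $R,D\to\infty$, and that $t\le\tau(\mu)$. Then, with high probability, every representation needs $(1-o(1))m$ terms. For $t>\tau(\mu)$, the frames of Theorem A admit representations that are shorter by a fixed fraction. Hence no version of the uniqueness theorem [Tro08a, Thm. 13] for random supports can pass $\tau(\mu)$ using only a coherence bound $\mu$ and the norm.

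## 8. THE COMPARISON THEOREM

**8.1. Concavity.** Dughmi, Roughgarden, and Yan [DRY11] proved that the expected rank of a Poisson sample is concave in the intensities. We need an analogue for determinants.

**Lemma 6.** *Let $(z_a)$ be a finite family of vectors, and let the $n_a$ be independent Poisson variables with means $\theta_a\ge0$. Then $\mathcal L(\theta)=\mathbb E\log\det(I+\sum_an_az_az_a^*)$ is concave.*

*Proof.* Let $f$ be the log determinant, and put $g_{ab}=z_a^*(I+\sum_in_iz_iz_i^*)^{-1}z_b$. Differentiating the Poisson weights gives $\partial_a\mathcal L=\mathbb E\Delta_af$ and $\partial_a\partial_b\mathcal L=\mathbb E\Delta_a\Delta_bf$. The determinant lemma shows that $\Delta_af=\log(1+g_{aa})$. It also gives, including when $a=b$,
$$\Delta_a\Delta_bf=\log(1-|\rho_{ab}|^2)=-\sum_{k\ge1}\frac{|\rho_{ab}|^{2k}}k,\qquad\rho_{ab}=\frac{g_{ab}}{\sqrt{(1+g_{aa})(1+g_{bb})}}.$$
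The matrix $(\rho_{ab})$ is positive semidefinite. By the Schur product theorem, so is each matrix $(|\rho_{ab}|^{2k})$. The Hessian of $\mathcal L$ is therefore negative semidefinite. $\square$

**8.2. A random independent set.** Discard any zero vectors, let $G$ be the Gram matrix of $(v_a)$, and put $\kappa_a=\|v_a\|^2/R$. Since $0\preceq G/R\preceq I$, there is a determinantal random set $B$ with
$$\mathbb P\{U\subset B\}=\det(G_U/R)$$
for every index set $U$ [HKPV06]. Here $G_U$ is the principal submatrix. In particular, $\mathbb P\{a\in B\}=\kappa_a$.

We use an entropy estimate in the spirit of [AOV18]. Because $\det(G_U/R)\ge\mathbb P\{B=U\}$, the quantity $-\mathbb E\log\det(G_B/R)$ is at most the entropy of $B$. By subadditivity, that entropy is at most $\sum_a\kappa_a(1-\log\kappa_a)$. Hence
$$\mathbb E\log\det G_B\ge\sum_a\kappa_a\big(\log\|v_a\|^2-1\big).\tag{8.1}$$

**8.3. Proof of Theorem 2.** We compare two Poisson samples through a tangent plane, as in convexity proofs of free energy formulas [CMX22]. The following estimate holds for $0\le W\le4$ and $k\ge1$:
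$$\Big|\log(1+e^kW)-\sum_{i=1}^k\big(1-\exp(-e^iW)\big)\Big|\le\mathrm C.\tag{8.2}$$
Indeed, both expressions are within a constant of $\#\{1\le i\le k:e^iW\ge1\}$.

Define
$$\xi_{a,k}=\min\{-\log(1-q_k(v_a)),\ \log\ell\}\quad(1\le k\le\ell),\qquad\xi_{a,\ell+1}=0.$$
These numbers are nonincreasing in $k$. Apply Lemma 6 to the family consisting of all $\sqrt\beta\,\varphi_x$ and all $e^{k/2}v_a$. Let $\theta$ give intensity $t/R$ to each $\sqrt\beta\,\varphi_x$. For fixed $B$, let $\theta'$ give intensity $\xi_{a,k}-\xi_{a,k+1}$ to $e^{k/2}v_a$ for each $a\in B$. All other intensities are zero. Concavity implies that
$$L=\mathcal L(\theta)\ge\nabla\mathcal L(\theta)\cdot\theta+\mathcal L(\theta')-\nabla\mathcal L(\theta)\cdot\theta'.\tag{8.3}$$

The partial derivative at $\theta$ associated with a vector $z$ is $\mathbb E\log(1+z^*Az)$. By (8.2), the first term on the right of (8.3) is at least the first sum in Theorem 2. By (8.2) and summation by parts,
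$$\nabla\mathcal L(\theta)\cdot\theta'\le\sum_{a\in B}\Big[\sum_k\xi_{a,k}\big(1-q_k(v_a)\big)+\mathrm C\log\ell\Big].\tag{8.4}$$

In a sample with intensities $\theta'$, let $k_a$ be the largest $k$ for which $e^{k/2}v_a$ occurs, with $k_a=0$ if none does. Then $\mathbb Ek_a=\sum_k(1-e^{-\xi_{a,k}})$ for $a\in B$. Put $U=\{a\in B:k_a\ge1\}$. The determinant of the sample is at least
$$\det\Big(I+\sum_{a\in U}e^{k_a}v_av_a^*\Big)\ge e^{\sum k_a}\det G_U\ge e^{\sum k_a}\,4^{-|B|}\det G_B,$$
where the last step is the Hadamard–Fischer inequality. Therefore,
$$\mathcal L(\theta')\ge\sum_{a\in B}\Big[\sum_k(1-e^{-\xi_{a,k}})-\log4\Big]+\log\det G_B.\tag{8.5}$$

For $q=q_k(v_a)$ and $\xi=\xi_{a,k}$, we have
$$1-e^{-\xi}-\xi(1-q)\ge h(q)-\frac{1+\log\ell}\ell.$$
To see this, note that the left-hand side equals $h(q)$ when $\xi=-\log(1-q)$. Otherwise, $\xi=\log\ell$ and $1-q\le1/\ell$. Insert (8.4) and (8.5) into (8.3), average over $B$, and apply (8.1). $\square$

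## 9. THE DECOMPOSITION THEOREM

The construction uses the energy principle behind Szemerédi's regularity lemma, with cells of size about $R$.

**9.1. Optimal partitions.** For a partition $\mathcal P$ of the column indices, let $E_{\mathcal P}r$ be the field obtained by averaging $r$ over each cell. Its *energy* is $\operatorname{Av}\|E_{\mathcal P}r\|^2$. Call a sequence of partitions *coarse* if the number of cells is at most $DR^{o(1)}$.

Given $r_{j-1}$, let $\mathcal E_n(k)$ be its largest energy over partitions of the $n$th dictionary into at most $DR^{1/k}$ cells. Pass to a subsequence on which $\mathcal E_n(k)$ converges for every $k$. As $k\to\infty$, these limits decrease to a number $a_j$. Every coarse sequence has limiting upper energy at most $a_j$. Letting $k$ grow sufficiently slowly with $n$ produces a coarse sequence $\mathcal P_j$ whose energy tends to $a_j$. Define
$$u_j=E_{\mathcal P_j}r_{j-1},\qquad r_j=r_{j-1}-u_j.$$
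Both fields have norm at most $2^j$. A diagonal subsequence accommodates all $j$.

On each cell of $\mathcal P_j$, the field $u_j$ is constant and $r_j$ has mean zero. Thus $\sum_xr_{j-1}r_{j-1}^*=\sum_xu_ju_j^*+\sum_xr_jr_j^*$, which proves (i).

**9.2. The remainder has no preferred direction.** Let $\mathcal Q$ be a coarse refinement of $\mathcal P_j$. The Pythagorean theorem and optimality give
$$\operatorname{Av}\|E_{\mathcal Q}r_j\|^2=\operatorname{Av}\|E_{\mathcal Q}r_{j-1}\|^2-\operatorname{Av}\|u_j\|^2\longrightarrow0.\tag{9.1}$$

For a cell $P\in\mathcal P_j$, put $\Gamma_P=|P|^{-1}\sum_{x\in P}r_j(x)r_j(x)^*$. Writing $P(x)$ for the cell that contains $x$, we claim that
$$\operatorname{Av}\|\Gamma_{P(x)}\|\longrightarrow0.\tag{9.2}$$
Let the field $z$ equal a unit top eigenvector of $\Gamma_P$ on each cell $P$. Split every cell into four according to the quadrant containing $\langle r_j,z\rangle$. The resulting refinement $\mathcal Q$ is coarse, so
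$$\operatorname{Av}|\langle r_j,z\rangle|\le\sqrt2\operatorname{Av}|\langle E_{\mathcal Q}r_j,z\rangle|\to0.$$
The left-hand side of (9.2) equals $\operatorname{Av}|\langle r_j,z\rangle|^2$, and $r_j$ is bounded. The claim follows.

Since $u_j$ is constant on cells, (9.2) implies that $\langle r_j,u_j\rangle\approx0$. Hence $\|r_{j-1}\|^2\approx\|u_j\|^2+\|r_j\|^2$, which gives the first half of (ii).

**9.3. The pieces are short.** To use the coherence, we must rule out cancellation between pieces.

**Lemma 7.** *For $i<j$, we have $\langle u_i,u_j\rangle\approx0$.*

*Proof.* Fix $j$ and use downward induction on $i$. Choose $\Lambda=R^{o(1)}$ so that $\mathcal P_j$ has $o(D\Lambda)$ cells. Call a cell *large* if it has at least $R/\Lambda$ elements. Large cells cover all but $o(N)$ indices.

Fix $\eta>0$. Call $P\in\mathcal P_i$ and $P'\in\mathcal P_j$ *linked* if $P'$ is large and $|\langle u_i(P),u_j(P')\rangle|\ge\eta$. By (i),
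$$\sum_x|\langle u_i(P),u_j(x)\rangle|^2\le4^iR,$$
so each $P$ is linked to at most $4^i\Lambda/\eta^2$ cells. There are thus at most $DR^{o(1)}$ linked pairs. Let $\Omega$ be the union of their intersections $P\cap P'$.

These intersections, together with the sets $P\setminus\Omega$, form a coarse refinement of $\mathcal P_i$. Together with the sets $P'\setminus\Omega$, they form a coarse refinement of $\mathcal P_j$. The field $\mathbf 1_\Omega u_j$ is constant on the cells of both refinements. Two applications of (9.1) give
$$\operatorname{Av}\mathbf 1_\Omega\langle r_i-r_j,u_j\rangle\to0.$$

Now $r_i-r_j=u_{i+1}+\dots+u_j$. The induction hypothesis, which is not needed when $i=j-1$, reduces the last relation to $\operatorname{Av}\mathbf 1_\Omega\|u_j\|^2\to0$. On $\Omega$ we have $\|u_j\|\ge2^{-i}\eta$, so $|\Omega|=o(N)$. Every index outside $\Omega$ that lies in a large cell satisfies $|\langle u_i,u_j\rangle|<\eta$. Since $\eta$ is arbitrary, the lemma follows. $\square$

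Expanding $r_0=u_1+\dots+u_j+r_j$, we obtain $\langle r_0,u_j\rangle\approx\|u_j\|^2$. Averaging over cells gives
$$\langle E_{\mathcal P_j}r_0,u_j\rangle\approx\|u_j\|^2.$$
By the coherence bound, the mean of the columns in a cell $P$ has squared norm at most $\mu+1/|P|$. Almost all indices lie in large cells, whose sizes tend to infinity. Hence $(\|u_j\|^2-\sqrt\mu\,\|u_j\|)_+\approx0$, which completes (ii).

**9.4. Independence.** Write $Y=Y_k$. By the Sherman–Morrison formula, adding $\varphi_y$ changes $v^*Av$ by at most $\beta|\langle A\varphi_y,v\rangle|^2$. Therefore,
$$|\Delta_yY(v)|\le\beta^2|\langle A\varphi_y,v\rangle|^2.\tag{9.3}$$

Expanding the quadratic form gives $|Y(r_{j-1})-Y(u_j)Y(r_j)|\le2\beta|\langle Au_j,r_j\rangle|$. For every realization of the sample, the mean of $|\langle Au_j,r_j\rangle|^2$ over a cell $P\in\mathcal P_j$ is at most $4^j\|\Gamma_P\|$. By (9.2),
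$$q_k(r_{j-1})\approx\mathbb E[Y(u_j)Y(r_j)].$$

It remains to bound the covariance. Fix $P$, let $\epsilon_x$ be the sign of $\operatorname{Cov}(Y(u_j(P)),Y(r_j(x)))$, and put
$$V=|P|^{-1}\sum_{x\in P}\epsilon_xY(r_j(x)).$$
The mean absolute covariance over $P$ equals $\operatorname{Cov}(Y(u_j(P)),V)$, which is at most $\sqrt{\operatorname{Var}V}$. By (4.1) and (9.3),
$$\operatorname{Var}V\le\frac{t\beta^4}R\,\mathbb E\sum_y(\varphi_y^*A\Gamma_PA\varphi_y)^2\le t\beta^4\,\|\Gamma_P\|\operatorname{tr}\Gamma_P.$$
The second step uses $\|A\|\le1$ and $\Phi\Phi^*\preceq RI$. Since $\operatorname{tr}\Gamma_P\le4^j$, relation (9.2) yields $q_k(r_{j-1})\approx q_k(u_j)q_k(r_j)$. Iteration proves (iii).

**9.5. The last remainder.** Write $r=r_J$, fix $\eta>0$, and put $g=\lceil R/\log R\rceil$. For as long as possible, remove disjoint sets of $g$ indices on which the mean of $r$ has norm at least $\eta/2$. Let $U$ be the set that remains. The removed sets and $U$ form a coarse partition, whose energy is at most $a_{J+1}+o(1)$. Thus the proportion of indices outside $U$ is at most $4a_{J+1}/\eta^2+o(1)$.

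For any vector $z$ with $\|z\|\le1$, fewer than $4g$ indices in $U$ satisfy $|\langle r(x),z\rangle|\ge\eta$. Otherwise, $g$ of these inner products would lie in one quadrant, and we could remove another set. Using (i), we find that, uniformly in $z$,
$$\sum_{x\in U}|\langle r(x),z\rangle|^4\le\eta^2R+4g\cdot16^J=(\eta^2+o(1))R.$$

Take $z=A\varphi_y$, and apply (4.1) and (9.3) to each $x\in U$. Outside $U$, bound the variance by one. This gives
$$\limsup\operatorname{Av}\operatorname{Var}Y(r)\le t\beta^4\eta^2+4a_{J+1}/\eta^2.$$
Choose $\eta^2=\sqrt{a_{J+1}}$, or let $\eta\to0$ if $a_{J+1}=0$. This establishes (iv) and completes the proof of Theorem 3. $\square$
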